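# The Price of Determinism in State-feedback Abstractions of Time-varying Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic state-feedback abstraction reduces robust optimal control to a shortest-path problem, but it charges every transition its own worst-case cost. We ask how far the resulting bound lies above the true min–max cost when cells and controllers are chosen as well as possible. We consider time-varying affine systems with $n$ states and full-dimensional zonotopic disturbances, which describe a piecewise-affine system along a fixed corridor. For quadratic costs without constraints, the worst-case ratio lies between $1+(2n-1)^2$ and $1+2\pi n^2$. The upper bound holds for every horizon, needs no stability assumption, and is obtained with memoryless affine controllers. With constraints, the ratio is unbounded already for $n=2$. However, for nonnegative convex costs, convex constraints and $0<\varepsilon\le1$, it drops to $1+\varepsilon$ once the abstraction is built for disturbances scaled by $\varepsilon/(2\sqrt\pi\,n^{3/2})$. These guarantees use zonotopic cells. With ellipsoidal cells, no fixed scaling gives a horizon-independent guarantee.

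## I. Introduction

Symbolic control replaces a dynamical system by a finite model on which controllers are found by graph algorithms. Under disturbances this model is normally non-deterministic, and optimal control becomes a game on a hypergraph. Under suitable assumptions, the cost bounds computed in this way converge to the optimum as the discretization is refined [3].

Egidio, Alves Lima and Jungers [1] proposed to label transitions with local feedback controllers that send a whole cell into a single other cell. The resulting *state-feedback abstraction* is a weighted digraph. They designed its edges for ellipsoidal cells and affine controllers, with a weight that is tight for each edge. Later, Calbert, Egidio and Jungers [2] also optimized the cells. Both works show that the weight of a path bounds the closed-loop cost from above. We ask how this bound compares with the optimal cost.

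Refinement does not settle the question. A cell must contain all successors of the previous cell, so it cannot be made arbitrarily small. Moreover, the weight of a path adds up worst cases that may come from different disturbance sequences. We call the ratio between the least possible path weight and the min–max cost the *price of determinism*. It is at most the number of stages, and we are not aware of an earlier general bound that is independent of the horizon.

We work with time-varying affine systems with $n$ states, a fixed final time and full-dimensional zonotopic disturbances. Our contributions are:

- For quadratic costs without constraints, the price of determinism is at most $1+2\pi n^2$ (Theorem 1) and can approach $1+(2n-1)^2$ (Theorem 3). A second-order cone program computes a path that meets the upper bound (Corollary 1).
- For nonnegative convex costs and convex constraints, any admissible nonlinear policy with memory is matched within a factor $1+\varepsilon$ by a path with affine controllers, after the disturbances are scaled by a factor of order $\varepsilon/n^{3/2}$ (Theorem 1). Some scaling is necessary (Theorem 4). Against memoryless affine policies, $\varepsilon/(4n)$ suffices (Theorem 2), and this dependence on $n$ is optimal.
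- With ellipsoidal cells, a time-invariant planar system loses a factor of order at least $T/\log T$ over a horizon $T$, for every fixed scaling and every choice of the ellipsoids (Theorem 5).

A path of an abstraction is a tube in the sense of robust predictive control [4], [5]. An additive suboptimality bound for a stagewise worst-case objective is given in [6], under extra assumptions on the dynamics. Affine policies are known to be optimal for certain scalar min–max problems [7]. The loss studied here is a different one, since it is present even in systems without input.

Our proofs draw on several known ideas. Boyd and Doyle [8] showed that the peak gain of a stable time-invariant system of order $n$ is at most $2n+1$ times its RMS gain. A related bound with constant $2n$ was recently obtained for Hardy operators with matrix weights [9]. Lemma 1 is an estimate of this kind, and we do not claim it as a contribution. We also use the sign rounding behind Nesterov's $\pi/2$ theorem [10] and the Halmos dilation [11]. The main new step is Lemma 3, where a fixed-point argument produces one random disturbance sequence that accounts for the worst cases of all stages, although the policy reacts to it nonlinearly.

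**Notation:** We write $\oplus$ for the Minkowski sum, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The sum of the Euclidean norms of the columns of $M$ is $\|M\|_c$. The nuclear norm is the sum of the singular values. A correlation matrix is a positive semidefinite matrix with unit diagonal.

## II. Problem formulation

Consider the reach-avoid problem of [1] for a piecewise-affine system. A *corridor* is a sequence $\mathcal D_0,\dots,\mathcal D_T$ of convex sets of state–input pairs. In each $\mathcal D_k$ the inputs are allowed, and the states avoid the obstacles and share one affine mode. The states of $\mathcal D_T$ lie in the goal set. If the input set is convex, every solution path whose cells are convex and each lie in one mode follows a corridor.

Along a corridor the system reads

$$x_0=c_0+\omega_0,\qquad x_{k+1}=A_kx_k+B_ku_k+g_k+\omega_{k+1},\qquad \omega_k\in\Omega_k, \tag{1}$$

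with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and constraints $y_k:=(x_k,u_k)\in\mathcal D_k$. One may view $\omega_0$ as the disturbance of a preliminary step from a known state.

The cost is $\sum_{k=0}^T\mathcal J_k(y_k)$, where each $\mathcal J_k:\mathbb R^{n+m}\to[0,\infty)$ is convex. We call the costs *quadratic* if $\mathcal J_k(y)=\|C_ky+e_k\|^2$, which is the class used in [1]. The problem is *unconstrained* if $\mathcal D_k=\mathbb R^{n+m}$ for all $k$.

**Assumption 1.** Each $\Omega_k$ is a zonotope $G_k[-1,1]^{q_k}$, where $G_k\in\mathbb R^{n\times q_k}$ has rank $n$.

This assumption is in force throughout. It covers the box disturbances in both examples of [1]. Other sets are discussed after Theorem 1.

A *policy* is a sequence of arbitrary maps $u_k=\phi_k(x_0,\dots,x_k)$. It is *admissible* if all its trajectories satisfy the constraints. The min–max cost is

$$V^\star=\inf_{\phi\text{ admissible}}\ \sup_{\omega_0,\dots,\omega_T}\ \sum_{k=0}^T\mathcal J_k(y_k).$$

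**Definition 1.** A *path at level* $\theta>0$ consists of cells $\xi_0,\dots,\xi_T\subseteq\mathbb R^n$ and controllers $\kappa_k:\xi_k\to\mathbb R^m$ such that $\{c_0\}\oplus\theta\Omega_0\subseteq\xi_0$ and

$$\{A_kx+B_k\kappa_k(x)+g_k\}\oplus\theta\Omega_{k+1}\subseteq\xi_{k+1}\qquad\text{for all }x\in\xi_k,\ k<T.$$

The path is *admissible* if $(x,\kappa_k(x))\in\mathcal D_k$ for all $k$ and $x\in\xi_k$. Its *weight* is $\sum_{k=0}^T\sup_{x\in\xi_k}\mathcal J_k(x,\kappa_k(x))$. The infimum of the weights of admissible paths is denoted by $V_{\det}(\theta)$. △

Thus $V_{\det}(1)$ is the best bound that a deterministic state-feedback abstraction can certify in the corridor. We have

$$V^\star\le V_{\det}(1)\le(T+1)V^\star. \tag{2}$$

The first inequality holds because a path defines a policy. For the second, take the reachable sets of a policy as cells, and let $\kappa_k(x)$ be any input that the policy applies at $x$ at time $k$. No stage of this path costs more than the worst-case total cost of the policy.

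## III. Simultaneous worst cases

Let $q=\sum_kq_k$, and let $E_k\in\mathbb R^{q_k\times q}$ select block $k$ of $w=(w_0,\dots,w_T)\in\mathbb R^q$. For gains $K=(K_0,\dots,K_T)$, define

$$R_0=G_0E_0,\qquad R_{k+1}=(A_k+B_kK_k)R_k+G_{k+1}E_{k+1},\qquad \Phi_k=\begin{bmatrix}I\\K_k\end{bmatrix}R_k. \tag{3}$$

If $\bar y_k=(c_k,\ell_k)$ is an undisturbed trajectory of (1), then

$$\xi_k=\{c_k\}\oplus R_k[-\theta,\theta]^q,\qquad \kappa_k(x)=K_k(x-c_k)+\ell_k \tag{4}$$

is a path at level $\theta$. Its state–input pairs at time $k$ are the points $\bar y_k+\Phi_kw$ with $w\in[-\theta,\theta]^q$.

The state dimension enters through the following property.

**Definition 2.** Let $M$ have block rows $r=1,\dots,p$ and columns $j=1,\dots,q$, so that each block $M_{rj}$ is a column vector. We call $M$ *causal of order $n$* if there are integers $j_1\le\dots\le j_p$ such that, for every $r$:

- $M_{rj}=0$ for $j>j_r$;
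- the submatrix with block rows $\ge r$ and columns $\le j_r$ has rank at most $n$.

We write $|M|$ for the $p\times q$ matrix with entries $\|M_{rj}\|$. △

This property is preserved when block rows and columns are scaled. For any times $k_1\le\dots\le k_p$ and matrices $C^1,\dots,C^p$ with $n$ columns, the matrix with block rows $C^rR_{k_r}$ is causal of order $n$. Indeed, take $j_r=q_0+\dots+q_{k_r}$. By (3), for $k\ge k_r$ the first $j_r$ columns of $R_k$ are obtained from those of $R_{k_r}$ by multiplication on the left.

**Lemma 1** (cf. [8], [9]). If $M$ is causal of order $n$, then $\big\||M|\big\|\le2n\|M\|$.

*Proof.* Let $F(r,j)$ be the nuclear norm of the submatrix with block rows $\ge r$ and columns $\le j$, with $F=0$ for an empty submatrix. For $j\le j_r$, the rank condition gives $F(r,j)\le n\|M\|$.

Fix $(r,j)$ and take a singular value decomposition $\sum_i\sigma_iu_iv_i^\top$ of this submatrix. Let $a_i$ be the norm of the first block of $u_i$, and let $b_i$ be the absolute value of the last entry of $v_i$. Then $\|M_{rj}\|\le\sum_i\sigma_ia_ib_i$. Deleting the first block row and using the triangle inequality gives

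$$F(r+1,j)\le\sum_i\sigma_i\sqrt{1-a_i^2}\le F(r,j)-\tfrac12\sum_i\sigma_ia_i^2 .$$

In the same way, $F(r,j-1)\le F(r,j)-\frac12\sum_i\sigma_ib_i^2$.

Let $h\in\mathbb R^p$ and $f\in\mathbb R^q$ be unit vectors. Since $|h_rf_j|a_ib_i\le\frac12(f_j^2a_i^2+h_r^2b_i^2)$, we obtain

$$|h_rf_j|\,\|M_{rj}\|\le f_j^2\big[F(r,j)-F(r+1,j)\big]+h_r^2\big[F(r,j)-F(r,j-1)\big].$$

Sum over the pairs with $j\le j_r$. For fixed $j$, the first bracket telescopes to at most $n\|M\|$. For fixed $r$, so does the second. Hence $h^\top|M|f\le2n\|M\|$. ∎

By duality, one covariance matrix represents the reachable sets of a fixed closed loop at all times.

**Lemma 2.** For all gains $K$ there is a $q\times q$ correlation matrix $\Xi$ such that, for every $k$ and every matrix $C$ with $n$ columns,

$$\|CR_k\|_c^2\le4n^2\operatorname{tr}(CR_k\Xi R_k^\top C^\top). \tag{5}$$

*Proof.* The correlation matrices form a compact convex set, and each condition (5) is closed. It therefore suffices to treat finitely many pairs $(k_r,C^r)$, which we order by time. By the minimax theorem, it suffices to satisfy each convex combination of these conditions separately.

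Given weights $\lambda_r\ge0$, let $M$ have block rows $\sqrt{\lambda_r}\,C^rR_{k_r}$. With $\mathbf 1$ the all-ones vector, we must show

$$\big\||M|\mathbf 1\big\|^2\le4n^2\max_\Xi\operatorname{tr}(M\Xi M^\top).$$

By semidefinite duality, the maximum equals the infimum of $\operatorname{tr}\Delta^2$ over positive diagonal matrices $\Delta$ with $M^\top M\preceq\Delta^2$. For such $\Delta$ we have $\|M\Delta^{-1}\|\le1$, so Lemma 1 gives

$$\big\||M|\mathbf 1\big\|=\big\||M\Delta^{-1}|\,\Delta\mathbf 1\big\|\le2n\sqrt{\operatorname{tr}\Delta^2}.\qquad∎$$

For a nonlinear policy there is a circularity. Gains can be read off from the response of the policy to random disturbances, but the right distribution of the disturbances depends on those gains. The next lemma resolves this.

**Lemma 3.** For every policy there are gains $K$ and random vectors $W_k\in\{-1,1\}^{q_k}$ and $S_k\in\mathbb R^n$ with

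$$\mathbb EW_k=0,\qquad \mathbb ES_k=0,\qquad \mathbb E[S_kS_k^\top]=I,\qquad \|S_k\|\le\sqrt{2n}, \tag{6}$$

such that the following holds. Let $Y_k=(X_k,U_k)$ be the trajectory of the policy under the disturbances $\omega_k=G_kW_k$. Then, for every $k$ and every matrix $C$ with $n+m$ columns,

$$\|C\Phi_k\|_c\le\sqrt{2\pi}\,n\,\big\|C\,\mathbb E[Y_kS_k^\top]\big\|_F . \tag{7}$$

*Proof.* Let $Z_0$ be uniform on the sphere of radius $\sqrt{2n}$ in $\mathbb R^{2n}$, and let $\gamma$ be the mean absolute value of one of its coordinates. For a standard Gaussian vector $\chi\in\mathbb R^{2n}$ we have $\sqrt{2/\pi}=\mathbb E|\chi_1|=\gamma\,\mathbb E\|\chi\|/\sqrt{2n}<\gamma$. We may thus define $\eta\in(0,1)$ by

$$(1-\eta)\gamma^2=2/\pi .$$

Let $\mathcal C$ be the set of $q\times q$ correlation matrices with $\Xi\succeq\eta I$. We build an experiment for each pair $(K,\Xi)$ with $\Xi\in\mathcal C$, and then select the pair.

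*Step 1: parameters.* Put $L_k=(R_k\Xi R_k^\top)^{1/2}$. Since $G_k$ is a column block of $R_k$,

$$L_k^2\succeq\eta\,G_kG_k^\top\succ0. \tag{8}$$

The matrix $N_k=L_k^{-1}R_k\Xi^{1/2}$ has orthonormal rows. Define

$$\alpha_k=N_{k+1}N_k^\top,\qquad \Gamma_k=E_k\Xi^{1/2}N_k^\top .$$

Then $\|\alpha_k\|\le1$. The rows of $\Xi^{1/2}$ are unit vectors, so the rows of $\Gamma_k$ have norm at most one. All these matrices depend continuously on $(K,\Xi)$. Since $L_k=R_k\Xi^{1/2}N_k^\top$, equation (3) gives

$$L_0=G_0\Gamma_0,\qquad L_{k+1}=(A_k+B_kK_k)L_k\alpha_k^\top+G_{k+1}\Gamma_{k+1}. \tag{9}$$

*Step 2: the experiment.* Take fair signs $\tau_k$ and variables $\upsilon_{k,i}$ uniform on $[-1,1]$, all independent of each other and of $Z_0$. Define $Z_k=(S_k,S_k')\in\mathbb R^n\times\mathbb R^n$ by

$$Z_{k+1}=\begin{bmatrix}\alpha_k&(I-\alpha_k\alpha_k^\top)^{1/2}\\(I-\alpha_k^\top\alpha_k)^{1/2}&-\alpha_k^\top\end{bmatrix}\begin{bmatrix}S_k\\\tau_kS_k'\end{bmatrix}.$$

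The block matrix is the Halmos dilation of $\alpha_k$ and is orthogonal. Hence every $Z_k$ is uniform on the sphere, which gives the properties of $S_k$ in (6).

Let $\zeta_{k,i}^\top$ be row $i$ of $\Gamma_k$, and put $\mu_{k,i}=\|\zeta_{k,i}\|\operatorname{sign}(\zeta_{k,i}^\top S_k)\in[-1,1]$. Set $W_{k,i}=1$ if $\upsilon_{k,i}\le\mu_{k,i}$, and $W_{k,i}=-1$ otherwise. Given $S_k$, the mean of $W_{k,i}$ is $\mu_{k,i}$. Rotational invariance yields

$$\mathbb EW_k=0,\qquad \mathbb E[W_kS_k^\top]=\gamma\Gamma_k .$$

Run the policy with $\omega_k=G_kW_k$. Since $Y_k$ is a function of $W_0,\dots,W_k$, the sign $\tau_k$ is independent of $(Y_k,Z_k)$. Therefore $\mathbb E[Y_kS_{k+1}^\top]=\mathbb E[Y_kS_k^\top]\alpha_k^\top$, and (1) gives

$$\begin{aligned}\mathbb E[X_0S_0^\top]&=\gamma G_0\Gamma_0,\\ \mathbb E[X_{k+1}S_{k+1}^\top]&=\big(A_k\mathbb E[X_kS_k^\top]+B_k\mathbb E[U_kS_k^\top]\big)\alpha_k^\top+\gamma G_{k+1}\Gamma_{k+1}.\end{aligned} \tag{10}$$

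*Step 3: the fixed point.* Define new gains

$$K_k'(K,\Xi)=\gamma^{-1}\,\mathbb E[U_kS_k^\top]\,L_k^{-1}.$$

There are finitely many sign sequences, so $U_k$ takes values in a finite set that does not depend on $(K,\Xi)$. By (6) and (8), all values of $K'$ lie in one closed ball $\mathcal B$.

The map $K'$ is continuous, even if the policy is not. To see this, take a convergent sequence of pairs $(K,\Xi)$, and keep $Z_0$, $\tau_k$ and $\upsilon_{k,i}$ fixed. The vectors $S_k$ converge. At the limit, either $\zeta_{k,i}=0$ or $\zeta_{k,i}^\top S_k\ne0$ almost surely. In both cases $\mu_{k,i}$ converges almost surely to its value at the limit. This value differs from $\upsilon_{k,i}$ almost surely. So, almost surely, all $W_k$ and $U_k$ eventually equal their values at the limit, and dominated convergence applies.

Next, let $\mathcal G(K)$ be the set of $\Xi'\in\mathcal C$ such that

$$(1-\eta)\|CR_k\|_c^2\le4n^2\operatorname{tr}(CR_k\Xi'R_k^\top C^\top)\qquad\text{for all }k\text{ and }C. \tag{11}$$

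This set is convex, and $\mathcal G$ has a closed graph. The set is nonempty, because it contains $(1-\eta)\Xi_0+\eta I$ for the matrix $\Xi_0$ given by Lemma 2.

Thus $(K,\Xi)\mapsto\{K'(K,\Xi)\}\times\mathcal G(K)$ maps the compact convex set $\mathcal B\times\mathcal C$ into itself, with nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(K,\Xi)$.

*Step 4: conclusion.* At the fixed point, $\mathbb E[U_kS_k^\top]=\gamma K_kL_k$. Comparing (9) with (10) shows by induction that $\mathbb E[X_kS_k^\top]=\gamma L_k$. Hence

$$\mathbb E[Y_kS_k^\top]=\gamma\begin{bmatrix}I\\K_k\end{bmatrix}L_k .$$

Since $\Xi\in\mathcal G(K)$, we may apply (11) to the matrix $C\begin{bmatrix}I\\K_k\end{bmatrix}$. This gives

$$\|C\Phi_k\|_c^2\le\frac{4n^2}{(1-\eta)\gamma^2}\,\big\|C\,\mathbb E[Y_kS_k^\top]\big\|_F^2 ,$$

and the constant equals $2\pi n^2$. ∎

## IV. Building paths of small weight

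### A. Horizon-independent cost bounds

Throughout this section, let $\rho=\sqrt{1+2\pi n^2\theta^2}$.

**Theorem 1.** Let Assumption 1 hold, and let an admissible policy have worst-case cost $V$. There are affine controllers such that, for every $\theta>0$, the path (4) has the following properties.

(a) If the costs are quadratic, its weight is at most $\rho^2V$. Moreover, any inequality $\|Dy+d\|\le1$ that is valid on $\mathcal D_k$ holds at stage $k$ of the path with right-hand side $\rho$.

(b) If $\varepsilon:=2\sqrt\pi\,n^{3/2}\theta\le1$, the path is admissible. For arbitrary nonnegative convex costs, its weight is then at most $(1+\varepsilon)V$.

In particular, unconstrained problems with quadratic costs satisfy

$$V_{\det}(\theta)\le(1+2\pi n^2\theta^2)\,V^\star ,$$

and all problems of Section II satisfy

$$V_{\det}\Big(\frac{\varepsilon}{2\sqrt\pi\,n^{3/2}}\Big)\le(1+\varepsilon)\,V^\star\qquad\text{for }0<\varepsilon\le1 .$$

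*Proof.* Apply Lemma 3 and set $\bar y_k=\mathbb EY_k$. This is an undisturbed trajectory because $\mathbb EW_k=0$, so (4) is a path. Every realization of $(Y_k)$ is a trajectory of the policy. Therefore

$$Y_k\in\mathcal D_k,\qquad \sum_{k=0}^T\mathbb E\,\mathcal J_k(Y_k)\le V. \tag{12}$$

(a) By (6), the constant $1$ and the coordinates of $S_k$ are orthonormal random variables. For any $C$ and $e$, Bessel's inequality gives

$$\|C\bar y_k+e\|^2+\big\|C\,\mathbb E[Y_kS_k^\top]\big\|_F^2\le\mathbb E\|CY_k+e\|^2 .$$

With (7) and the Cauchy–Schwarz inequality, this yields

$$\big(\|C\bar y_k+e\|+\theta\|C\Phi_k\|_c\big)^2\le\rho^2\,\mathbb E\|CY_k+e\|^2. \tag{13}$$

The left-hand side bounds $\|Cy+e\|^2$ for every state–input pair $y$ of the path at time $k$. Both claims now follow from (12).

(b) When $C$ is a row vector, (7) compares two support functions. It says that $\Phi_k[-1,1]^q$ lies in the image under $\mathbb E[Y_kS_k^\top]$ of the ball of radius $\sqrt{2\pi}\,n$. So every state–input pair of the path at time $k$ has the form

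$$y=\mathbb E[fY_k],\qquad f=1+a^\top S_k,\qquad \|a\|\le\sqrt{2\pi}\,n\theta .$$

By (6), $\mathbb Ef=1$ and $|f-1|\le\varepsilon\le1$. Thus $y$ is a convex combination of the finitely many values of $Y_k$, and $y\in\mathcal D_k$. By Jensen's inequality and $\mathcal J_k\ge0$,

$$\mathcal J_k(y)\le\mathbb E[f\mathcal J_k(Y_k)]\le(1+\varepsilon)\,\mathbb E\,\mathcal J_k(Y_k).$$

Summing over $k$ and using (12) concludes the proof. ∎

Theorem 1 extends to other disturbance sets. Suppose that $\mathcal Z_k\subseteq\Omega_k\subseteq\nu\mathcal Z_k$ for zonotopes $\mathcal Z_k$ as in Assumption 1. Applying the theorem to the $\mathcal Z_k$ at level $\nu\theta$ gives the same bounds with $\theta$ replaced by $\nu\theta$. Centered ellipsoids are limits of zonotopes, so any $\nu>1$ works for them. By John's theorem, any $\nu>\sqrt n$ works for symmetric convex bodies. Any $\nu>n$ works for arbitrary convex bodies, once the origin is placed at the center of the inscribed ellipsoid of maximal volume. The bounds remain independent of the horizon.

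When the policy to be matched is itself memoryless and affine, the scaling in (b) can be improved. We use Grothendieck's factorization theorem [12, Section 2] in the following form. Write $\|M\|_{\infty\to1}=\max_{w\in[-1,1]^q}\|Mw\|_1$. For every real matrix $M$ there are positive diagonal matrices $\Delta_1,\Delta_2$ with

$$\operatorname{tr}\Delta_1^2=\operatorname{tr}\Delta_2^2=1,\qquad \|\Delta_1^{-1}M\Delta_2^{-1}\|\le2\|M\|_{\infty\to1}. \tag{14}$$

The diagonals can be taken strictly positive because the real Grothendieck constant is smaller than $2$.

**Theorem 2.** Let the affine controllers in (4) form an admissible policy with worst-case cost $V$, for nonnegative convex costs. If $\varepsilon:=4n\theta\le1$, then the path (4) is admissible and has weight at most $(1+\varepsilon)V$.

*Proof.* Admissibility follows from $\theta\le1$. Let $w^k$ maximize $\mathcal J_k(\bar y_k+\Phi_kw)$ over $[-\theta,\theta]^q$, and let the row vector $C^k$ be a subgradient of $\mathcal J_k$ at $\bar y_k+\Phi_kw^k$. Put $M_k=C^k\Phi_k$. There is a scalar $\beta_k$ such that

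$$\mathcal J_k(\bar y_k+\Phi_kw)\ge\beta_k+M_kw\qquad\text{for all }w,$$

with equality at $w^k$. Let $\beta=\sum_k\beta_k$, and let $M$ have rows $M_k$. This matrix is causal of order $n$, so Lemma 1 and (14) give

$$\sum_{k,j}|M_{kj}|=(\Delta_1\mathbf 1)^\top\,|\Delta_1^{-1}M\Delta_2^{-1}|\,(\Delta_2\mathbf 1)\le4n\|M\|_{\infty\to1}.$$

The weight of the path is therefore at most $\beta+\varepsilon\|M\|_{\infty\to1}$.

Taking $w=0$ shows that $\beta\le V$. Since the costs are nonnegative,

$$\mathcal J_k(\bar y_k+\Phi_kw)+\mathcal J_k(\bar y_k-\Phi_kw)\ge\beta_k+|M_kw| .$$

Summing over $k$ and maximizing over $w\in[-1,1]^q$ gives $\beta+\|M\|_{\infty\to1}\le2V$. Hence

$$\beta+\varepsilon\|M\|_{\infty\to1}=(1-\varepsilon)\beta+\varepsilon\big(\beta+\|M\|_{\infty\to1}\big)\le(1+\varepsilon)V.\qquad∎$$

### B. Convex design

The fixed point in Lemma 3 is not constructive. However, the guarantee of Theorem 1(a) can be met by convex optimization if the controllers need not be affine. We use the disturbance-feedback parameterization [13] and turn it into memoryless controllers by a selection, as in [14].

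Suppose that the costs are quadratic and that $\mathcal D_k=\{y:\|D_{ki}y+d_{ki}\|\le1\text{ for all }i\}$, with finitely many $i$. This includes the input sets of [1]. The variables are:

- an undisturbed trajectory $\bar y_k=(c_k,\ell_k)$;
- matrices $\Psi_k=\begin{bmatrix}\Psi_k^x\\\Psi_k^u\end{bmatrix}\in\mathbb R^{(n+m)\times q}$ whose column blocks $k+1,\dots,T$ vanish.

Consider the following second-order cone program, which has polynomial size:

$$\begin{aligned}\inf\ &\sum_{k=0}^T\big(\|C_k\bar y_k+e_k\|+\theta\|C_k\Psi_k\|_c\big)^2\\ \text{s.t. }&\Psi_0^x=G_0E_0,\qquad \Psi_{k+1}^x=A_k\Psi_k^x+B_k\Psi_k^u+G_{k+1}E_{k+1},\\ &\|D_{ki}\bar y_k+d_{ki}\|+\theta\|D_{ki}\Psi_k\|_c\le\rho .\end{aligned} \tag{15}$$

**Corollary 1.** In this setting, if $V^\star<\infty$, then (15) is feasible and its value is at most $\rho^2V^\star$. Every feasible point yields a path at level $\theta$ whose weight is at most the objective value and which satisfies the constraints with right-hand side $\rho$.

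*Proof.* By (12) and (13), any admissible policy of cost $V$ gives a feasible point $\Psi_k=\Phi_k$ with objective at most $\rho^2V$.

Given a feasible point, set $\xi_k=\{c_k\}\oplus\Psi_k^x[-\theta,\theta]^q$. For $x\in\xi_k$, let $w\in[-\theta,\theta]^q$ be the least-norm solution of $x=c_k+\Psi_k^xw$, and put $\kappa_k(x)=\ell_k+\Psi_k^uw$. Under a disturbance $G_{k+1}v$ with $v\in[-\theta,\theta]^{q_{k+1}}$, the next state is $c_{k+1}+\Psi_{k+1}^xw'$, where $w'$ is $w$ with block $k+1$ replaced by $v$. This state lies in $\xi_{k+1}$. The cost and constraint bounds follow from the triangle inequality. ∎

## V. Examples and lower bounds

In all examples, $B_k=0$, $g_k=0$ and $c_0=0$. In Theorems 3 and 4 we use lower-dimensional zonotopes for clarity. To meet Assumption 1, add a small cube to each of them. This cannot decrease $V_{\det}$. It changes $V^\star$ arbitrarily little, because in these examples $V^\star$ is the maximum of a continuous function of the disturbances.

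### A. Quadratic growth in the dimension

The first example uses all-pass filters with widely separated poles, the classical near-extremal systems for the inequality of [8].

**Theorem 3.** For all $n\ge1$, $\theta>0$ and $\delta>0$, there is an unconstrained problem with quadratic costs such that $V^\star>0$ and

$$V_{\det}(\theta)\ge\big(1+(2n-1)^2\theta^2-\delta\big)V^\star .$$

With time-invariant data, the same holds with the factor $(2n-1)^2\theta^2-\delta$.

*Proof.* For $t\in(0,1)$, put $a_i=1-t^{2i-1}$ and

$$H(z)=\prod_{i=1}^{n-1}\frac{z-a_i}{1-a_iz}=\sum_{j\ge0}h_jz^j,\qquad \Lambda_k=\sum_{j\le k}|h_j|,\qquad \Lambda=\sum_{j\ge0}|h_j| .$$

Let $z_l=1-t^{2l}$ for $0\le l\le n-1$. As $t\to0$, factor $i$ evaluated at $z_l$ tends to $1$ if $i\le l$, and to $-1$ otherwise. Hence

$$\Lambda\ge|H(0)|+\int_0^1|H'(z)|\,dz\ge|H(z_0)|+\sum_{l=1}^{n-1}|H(z_l)-H(z_{l-1})|\longrightarrow2n-1 .$$

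The filter $v_k=\sum_{j\le k}h_{k-j}w_j$ has a realization with $n-1$ states. Adding $w_k$ as a further state gives a time-invariant system (1) with $\Omega_k=[-1,1]\times\{0\}^{n-1}$, in which $v_k$ is a linear function of $x_k$.

Since $|H|=1$ on the unit circle, Parseval's identity gives $\sum_{k<N}v_k^2\le N$ on every trajectory. On the other hand, cell $\xi_k$ of any path at level $\theta$ contains states with $v=\theta\Lambda_k$ and with $v=-\theta\Lambda_k$. With $N$ stages and stage cost $v^2$,

$$\frac{V_{\det}(\theta)}{V^\star}\ge\frac{\theta^2}{N}\sum_{k<N}\Lambda_k^2\longrightarrow\theta^2\Lambda^2\qquad(N\to\infty).$$

This proves the time-invariant claim.

Now duplicate every stage by inserting an idle step with $A=I$ and no disturbance. Charge $(v+\beta)^2$ on the first copy and $(v-\beta)^2$ on the second. Then

$$V^\star\le2N(1+\beta^2),\qquad V_{\det}(\theta)\ge2\sum_{k<N}(\theta\Lambda_k+\beta)^2 .$$

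For $\beta=1/(\theta\Lambda)$, the quotient of these bounds tends to $1+\theta^2\Lambda^2$. ∎

Theorems 1 and 3 place the supremum of $V_{\det}(\theta)/V^\star$, over unconstrained quadratic problems of all horizons, between $1+(2n-1)^2\theta^2$ and $1+2\pi n^2\theta^2$. In particular, the ratio is bounded uniformly in $n$ exactly when $\theta=O(1/n)$. The zero policy is optimal in this example, so the dependence on $n$ in Theorem 2 is also optimal.

### B. Constraints and mode switching

Under constraints, the scaling in Theorem 1(b) cannot be omitted. In fact, the elementary bound (2) is then tight.

**Theorem 4.** Let $T\ge3$ be odd and let $\delta>0$. There is a problem with $n=2$, stage cost $u^2$ and one linear constraint per stage such that $0<V^\star<\infty$ and $V_{\det}(1)\ge(T+1-\delta)V^\star$.

*Proof.* Let $\Omega_0$ be the regular $(T+1)$-gon inscribed in the unit circle with a vertex at $(1,0)$. It is centrally symmetric, hence a zonotope. Let the later disturbances vanish, and let $A_k$ be the rotation by $\varphi=2\pi/(T+1)$. Impose the constraint $u\ge x^{(1)}-\cos\varphi$.

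The optimal input is $\max\{0,x^{(1)}-\cos\varphi\}$. The resulting total cost is convex in $x_0$, so it is largest at a vertex. A trajectory starting at a vertex pays exactly once, when it visits $(1,0)$. Thus $V^\star=(1-\cos\varphi)^2$. Every cell of a path at level $1$ contains $(1,0)$, so an admissible path pays at least this amount $T+1$ times. ∎

The restriction to a corridor cannot be omitted either. Consider the scalar piecewise-affine system with $x^+=2x$ for $|x|<1$ and $x^+=0$ otherwise, and stage cost $x^2$. Let one disturbance in $[-1,1]$ set the initial state. Every trajectory costs less than $4(1+\frac14+\frac1{16}+\cdots)=16/3$. At level $\theta\le1$, however, the state $1$ is reachable at every time $k\ge\log_2(1/\theta)$. Hence every path has weight at least $T-\log_2(1/\theta)$.

### C. Ellipsoidal cells

A single invariant ellipsoid is known to give very conservative peak bounds for some systems [15]. The next result shows that choosing a new ellipsoid at every step, as allowed in [1] and [2], does not recover Theorem 1.

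**Theorem 5.** Let $T\ge1$, $A_k=\operatorname{diag}(0,1)$ and $\Omega_k=[-1,1]^2$. Take no constraints and the stage cost

$$\mathcal J_k=(x^{(1)})^2+\frac{(x^{(2)})^2}{(T+1)^2}.$$

Then $V^\star\le V_{\det}(1)\le2(T+1)$, whereas every path at level $\theta$ with ellipsoidal cells has weight at least

$$\frac{\theta^2T^2}{4\ln(T+1)} .$$

*Proof.* The rectangles $[-1,1]\times[-k-1,k+1]$ form a path at level $1$ of weight at most $2(T+1)$.

For the lower bound, homogeneity allows us to take $\theta=1$. Let the projections of $\xi_k$ on the two axes have half-lengths $p_k$ and $s_k$. Then $s_0\ge1$, and $\xi_{k+1}$ contains an axis-parallel rectangle with half-sides $1$ and $s_k+1$.

Write $\xi_{k+1}=\{x:(x-c)^\top P(x-c)\le1\}$. Averaging this inequality over the four vertices of the rectangle gives $P_{11}+P_{22}(s_k+1)^2\le1$. Also, $P_{11}\ge1/(P^{-1})_{11}=p_{k+1}^{-2}$, and likewise $P_{22}\ge s_{k+1}^{-2}$. Therefore

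$$s_{k+1}^2\ge\frac{(s_k+1)^2}{1-p_{k+1}^{-2}}\ge s_k^2\exp\big(p_{k+1}^{-2}\big).$$

Let $\widetilde V$ be the weight of the path. We have $\sum_{k=1}^Tp_k^2\le\widetilde V$ and $s_T^2\le(T+1)^2\widetilde V$. By the Cauchy–Schwarz inequality,

$$\frac{T^2}{\widetilde V}\le\sum_{k=1}^Tp_k^{-2}\le\ln s_T^2\le\ln\big((T+1)^2\widetilde V\big).$$

If $\widetilde V\le T^2$, the last term is at most $4\ln(T+1)$, and the claim follows. If $\widetilde V>T^2$, the claim is immediate. ∎

## VI. Conclusions and Future Work

For time-varying affine systems with full-dimensional zonotopic disturbances, the worst-case price of determinism in unconstrained quadratic problems is of order $n^2$, uniformly in the horizon. With convex costs and constraints, a disturbance margin polynomial in $n$ brings the ratio close to one. Memoryless affine controllers suffice for both guarantees, but ellipsoidal cells do not.

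Three questions remain open. The leading constant in the quadratic case is only known to lie between $4$ and $2\pi$. For general convex problems and nonlinear policies, the required margin is only known to lie between the orders $n$ and $n^{3/2}$. Finally, our cells gain generators at every step, and we do not know whether cells of horizon-independent complexity give comparable bounds.
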